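# A Sharp Sixth-Moment Threshold for Continuous Single-timescale Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods are a standard tool in continuous control. Their finite-time guarantees for general Markov decision processes, however, require bounded rewards, features and policy scores, usually together with uniform ergodicity and a projected critic. We remove these requirements for discounted single-sample, single-timescale actor-critic with Markovian sampling. In their place we assume $q$ moments under the visitation distribution of each fixed policy. For $q>6$, the averaged squared actor and critic errors are $O(T^{-1/2})$ plus the squared approximation error, with high probability. For $3<q\le 6$, the rate is $\tilde O(T^{-(1-3/q)})$, and an explicit example shows that no constant stepsize improves this exponent. If the policy is refreshed only at resets, the threshold for the full rate drops from six moments to four. In the bounded setting of Chen & Zhao (2025), our bound removes their $\log^2T$ factor and squares their approximation term.

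## 1. Introduction

Many applications of actor-critic have real-valued states, Gaussian policies and costs that grow with the state. The usual implementation is single-timescale: after every transition, the actor and the critic each take one step, with proportional stepsizes. This is harder to analyze than the double-loop and two-timescale variants (Xu et al., 2020; Wu et al., 2020), since neither error can be bounded without the other.

Chen et al. (2021) and Olshevsky & Gharesifard (2023) analyzed the discounted single-timescale method with i.i.d. samples. Chen & Zhao (2025) extended the theory to Markovian sampling and continuous spaces. Their main theorem bounds the averaged squared actor and critic errors by $O(T^{-1/2}\log^2T)+O(\epsilon_{\rm app})$, where $\epsilon_{\rm app}$ is the approximation error of the critic.

The hypotheses of that theorem leave out much of continuous control. Gaussian policies have unbounded scores, and quadratic costs and features are unbounded. Uniform ergodicity fails even for the scalar system $s'=s/2+\text{Gaussian noise}$, because distant initial states take arbitrarily long to mix.

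It is natural to replace boundedness by moment conditions. The difficulty is that such conditions describe *fixed* policies. The algorithm changes its policy at every step and may reach states that no fixed policy is likely to visit. We determine how many moments are needed to control this effect.

1. **Convergence from moments.** Under $q>3$ fixed-policy moments, we prove a rate with exponent $\min\{1/2,\,1-3/q\}$, without ergodicity, projection or clipping (Theorem 5.1). The conditions are needed only near a superlevel set of the return, and we prove that the iterates stay in that set.
2. **A sharper bound in the bounded setting.** Under the hypotheses of Chen & Zhao (2025), we obtain $O(T^{-1/2})+O(\epsilon_{\rm app}^2)$, using one Markov chain instead of two (Corollary 5.2).
3. **Matching lower bounds.** The rate for $3<q\le6$ and the failure probability for $q>6$ are tight for this algorithm up to logarithms (Theorem 5.3). Holding the policy fixed between resets lowers the threshold to four moments (Theorem 5.4).

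The main new tool is a moment transfer inequality from fixed policies to the adaptive trajectory (Lemma C.1).

*Table 1.* Discounted single-timescale actor-critic with a linear critic. Approximation terms are omitted. Earlier bounds hold in expectation and ours with high probability; Corollary 5.2 gives both forms.

| Reference | Sampling | Rewards, features, scores | Uniform ergodicity | Projection | Rate |
|---|---|---|---|---|---|
| Chen et al. (2021); Olshevsky & Gharesifard (2023) | i.i.d. | bounded | assumed | yes | $O(T^{-1/2})$ |
| Chen & Zhao (2025) | two chains | bounded | assumed | yes | $O(T^{-1/2}\log^2T)$ |
| This work | one chain | $q>6$ moments | not needed | no | $O(T^{-1/2})$ |
| This work | one chain | $3<q\le6$ moments | not needed | no | $\tilde O(T^{-(1-3/q)})$, tight |

### 1.1. Related Work

**Actor-critic methods.** Single-timescale analyses also cover average rewards (Chen & Zhao, 2023) and deep networks (Chen et al., 2026). In finite MDPs, Kumar et al. (2026) and Hamza & Chen (2026) reach $\varepsilon$-optimal policies with about $\varepsilon^{-2}$ samples. Wang et al. (2024) remove the critic's approximation error by using compatible features. Dong et al. (2026) obtain faster transients from momentum and batches, under bounded scores and uniform mixing. These results concern bounded problems and are complementary to ours.

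**Unbounded problems.** Konda & Tsitsiklis (2003) prove asymptotic convergence of two-timescale actor-critic on general spaces under drift and minorization conditions. For the linear quadratic regulator, Chen et al. (2024) prove a single-timescale rate, assuming stationary samples and bounded, uniformly stabilizing gains. Comte et al. (2025) analyze an actor-only method near a maximizer under a local Lyapunov condition. Stochastic approximation with unbounded or heavy-tailed noise is studied by Haque & Maguluri (2024), Agrawal et al. (2026) and Chandak et al. (2026). We know of no earlier actor-critic rate under fixed-policy moment conditions alone.

**Techniques we borrow.** The reset chain appears in Konda & Tsitsiklis (2003). Grouping updates into regeneration cycles, and updating once per cycle, go back to Marbach & Tsitsiklis (2001). The use of a smooth critic target is due to Chen et al. (2021), and we couple the two errors as in Olshevsky & Gharesifard (2023) and Chen & Zhao (2025). Malik et al. (2020), among others, stop the iterates at the boundary of a level set. That adaptation can spoil a family of individually well-behaved chains is known from adaptive MCMC (Roberts & Rosenthal, 2007).

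**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\tilde O$ hides powers of $\log T$.

## 2. Preliminaries

**Markov Decision Process.** The state space $\mathcal S$ and the action space $\mathcal A$ are Borel spaces. The transition kernel is $P$, the reward $r(s,a)$ is measurable, the initial distribution is $\eta$, and the discount factor is $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$.

A policy $\pi_\theta(\cdot|s)$, $\theta\in\mathbb R^p$, is a positive density with respect to a reference measure that does not depend on $\theta$. It is continuously differentiable in $\theta$, with score $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. Let $P_\theta$ be the induced state kernel, and let

$$V_\theta(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad J(\theta)=\int V_\theta\,d\eta .$$

We set $J(\theta)=-\infty$ if $\mathbb E\sum_t\gamma^t|r(s_t,a_t)|=\infty$. The discounted visitation distribution is

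$$\nu_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\,\eta P_\theta^t. \tag{1}$$

We write $\mathbb E_{\nu_\theta}$ for expectation over $O=(s,a,s')\sim\nu_\theta\otimes\pi_\theta\otimes P$, and $\|\cdot\|_\theta$ for the norm of $L^2(\nu_\theta)$.

**Policy Gradient Theorem.** The actor is based on the identity of Sutton et al. (1999),

$$\nabla J(\theta)=H\,\mathbb E_{\nu_\theta}\big[(r(s,a)+\gamma V_\theta(s')-V_\theta(s))\,\psi_\theta(s,a)\big]. \tag{2}$$

Lemma B.3 verifies it in our unbounded setting.

## 3. Actor-Critic Methods

The critic approximates $V_\theta(s)$ by $\phi(s)^\top\omega$, for a feature map $\phi:\mathcal S\to\mathbb R^d$. For $x=(\theta,\omega)$, define the TD error and the two update directions by

$$\delta(O,\omega)=r(s,a)+\gamma\phi(s')^\top\omega-\phi(s)^\top\omega,\qquad f(O,x)=\delta\,\phi(s),\qquad h(O,x)=\delta\,\psi_\theta(s,a). \tag{3}$$

**Algorithm 1** Single-sample single-timescale actor-critic on the reset chain

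1. Choose $x_0=(\theta_0,\omega_0)$ and stepsizes $\beta$ and $\alpha=c\beta$. Draw $s_0\sim\eta$.
2. For $t=0,1,\dots,T-1$:
   - Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_t'\sim P(\cdot|s_t,a_t)$. Put $O_t=(s_t,a_t,s'_t)$.
   - Set $\omega_{t+1}=\omega_t+\beta f(O_t,x_t)$ and $\theta_{t+1}=\theta_t+\alpha h(O_t,x_t)$.
   - With probability $\gamma$, set $s_{t+1}=s'_t$. Otherwise reset, drawing $s_{t+1}\sim\eta$.

Algorithm 1 differs from that of Chen & Zhao (2025) in three ways. The critic shares the actor's chain, the critic is not projected, and the TD error uses the successor $s'_t$ from before the reset.

The last choice matches the mean update in their proof. Their printed algorithm instead uses the post-reset state. With an exact critic, that gives the mean actor direction $\mathbb E_{\nu_\theta}[(r+\gamma^2V_\theta(s'))\psi_\theta]$, which is in general not proportional to (2).

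The resets divide time into *episodes*. The length $N$ of an episode satisfies $\mathbb P(N>k)=\gamma^k$, whatever actions are taken. We write $\mathbb E_\theta$ for expectation over one episode $O_0,\dots,O_{N-1}$ under the fixed policy $\pi_\theta$.

**Proposition 3.1.** *For every $\theta$, the following hold.*

*(a) $\mathbb E_\theta\sum_{k<N}\Phi(O_k)=H\,\mathbb E_{\nu_\theta}\Phi(O)$ for nonnegative or integrable $\Phi$.*

*(b) $\gamma\,\mathbb E_{\nu_\theta}v(s')^2\le\|v\|_\theta^2$ for $v\in L^2(\nu_\theta)$.*

*(c) The form $\mathcal B_\theta(v_1,v_2)=H\,\mathbb E_{\nu_\theta}[v_1(s)(v_2(s)-\gamma v_2(s'))]$ satisfies $\mathcal B_\theta(v,v)\ge\frac12\|v\|_\theta^2$ and $|\mathcal B_\theta(v_1,v_2)|\le2H\|v_1\|_\theta\|v_2\|_\theta$.*

Parts (b) and (c) are the TD contraction argument of Tsitsiklis & Van Roy (1997), in the form for discounted weights found in Hallak et al. (2016). They show that the critic does not need a stationary distribution of $P_\theta$. Its target is

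$$\omega^*(\theta)=A_\theta^{-1}b_\theta,\qquad A_\theta=H\,\mathbb E_{\nu_\theta}[\phi(s)(\phi(s)-\gamma\phi(s'))^\top],\qquad b_\theta=H\,\mathbb E_{\nu_\theta}[r(s,a)\phi(s)]. \tag{4}$$

## 4. Assumptions

Fix a level $j$ and a margin $\Gamma\in(0,1]$ with $J(\theta_0)\ge j+\Gamma$, and let $\Theta=\{\theta:J(\theta)\ge j\}$. Fix $\rho\in(0,1]$ and let $U_\theta$ be the open ball of radius $\rho$ around $\theta$.

**Assumption 4.1** (Moments of order $q$). There is $K<\infty$ with the following property. For each $\theta\in\Theta$ there are finite functions $G(s,a,s')\ge1$ and $W(s)\ge1$, which may depend measurably on $\theta$, such that for all $\vartheta,\vartheta'\in U_\theta$:

(a) $|r(s,a)|$, $\|\phi(s)\|$, $\|\phi(s')\|$ and $\|\psi_\vartheta(s,a)\|$ are at most $G$, and $\|\psi_\vartheta(s,a)-\psi_{\vartheta'}(s,a)\|\le G^2\|\vartheta-\vartheta'\|$;

(b) $\mathbb E[G^q\,|\,s]\le W(s)^q$ when $a\sim\pi_\vartheta(\cdot|s)$ and $s'\sim P(\cdot|s,a)$;

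(c) $\mathbb E_{\nu_\vartheta}W(s)^q\le K^q$.

The Lipschitz constant in (a) is $G^2$ because a second derivative in $\theta$ scales like a squared score. Part (c) is the only condition on multi-step behavior, and it involves one fixed policy at a time.

**Assumption 4.2** (Nondegenerate features). There is $\lambda>0$ such that $\mathbb E_{\nu_\vartheta}[\phi(s)\phi(s)^\top]\succeq\lambda I$ for all $\vartheta\in\bigcup_{\theta\in\Theta}U_\theta$.

Since $\nu_\vartheta\ge(1-\gamma)\eta$, this holds whenever the features are linearly independent in $L^2(\eta)$. We measure their quality by the best approximation error

$$\epsilon_*=\sup_{\theta\in\Theta}\ \inf_\omega\|\phi^\top\omega-V_\theta\|_\theta. \tag{5}$$

**Assumption 4.3** (Boundary condition). $\|\nabla J(\theta)\|\ge C_0\epsilon_*$ whenever $j\le J(\theta)<j+\Gamma$. The constant $C_0$ is defined in (17) and depends only on $q,K,\rho,\lambda,\gamma,\|\omega_0\|$.

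This prevents the critic's bias from pushing the actor out of the region where the other assumptions apply. It holds automatically if $\epsilon_*=0$. It is also automatic if Assumptions 4.1 and 4.2 hold on all of $\mathbb R^p$. In that case $|J|\le HK$, so the choice $j=-HK-1$, $\Gamma=1$ leaves nothing to check.

For comparison, we call the following hypotheses of Chen & Zhao (2025) the *bounded setting*. For all $\theta\in\mathbb R^p$:

- $|r|\le\bar r$, $\|\phi\|\le1$, $\|\psi_\theta\|\le B$, and $\psi_\theta$ is $L_l$-Lipschitz in $\theta$.
- $P_\theta$ has a stationary distribution $\mu_\theta$ with $\sup_s d_{TV}(P_\theta^k(s,\cdot),\mu_\theta)\le m_0\rho_0^k$, where $\rho_0<1$.
- $A^\mu_\theta=\mathbb E_{\mu_\theta}[\phi(s)(\phi(s)-\gamma\phi(s'))^\top]$ satisfies $z^\top A_\theta^\mu z\ge\lambda_0\|z\|^2$, where $\lambda_0>0$.

Their critic target is $\omega^\mu(\theta)=(A_\theta^\mu)^{-1}\mathbb E_{\mu_\theta}[r\phi]$. Their approximation error is $\epsilon_{\rm app}=\sup_\theta\|\phi^\top\omega^\mu(\theta)-V_\theta\|_\theta\ge\epsilon_*$.

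**Proposition 4.4.**

*(a) In the bounded setting, Assumptions 4.1–4.3 hold with $\Theta=\mathbb R^p$, for every $q$.*

*(b) Let the spaces be Euclidean and $s'=\mathsf F(s,a)+\xi$, with i.i.d. noise and $\|\mathsf F(s,a)\|\le L_0\|s\|+L_1(1+\|a\|)$. Let $r$ and $\phi$ grow at most quadratically, and let $\xi$ and $\eta$ have $2q$ moments. Let $\pi_\theta(\cdot|s)$ be Gaussian with a fixed nonsingular covariance, and let its mean and the first two $\theta$-derivatives of the mean be uniformly bounded. If $\gamma L_0^{2q}<1$, then Assumption 4.1 holds on all of $\mathbb R^p$.*

Part (b) allows $L_0>1$, so it includes systems whose state escapes to infinity under every policy in the class.

## 5. Main Results

Let $\Delta_t=\omega_t-\omega^*(\theta_t)$. We bound the total error

$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\big(\|\nabla J(\theta_t)\|^2+\|\Delta_t\|^2\big). \tag{6}$$

**Theorem 5.1.** *Let Assumptions 4.1–4.3 hold with $q>3$. There are positive constants $c_0,T_0,C$, depending only on $q,K,\rho,\lambda,\gamma,\Gamma,\|\omega_0\|$, with the following property. Run Algorithm 1 with $T\ge T_0$, $0<c\le c_0$ and $0<\beta\le T^{-\max\{1/2,\,3/q\}}$. Then, with probability at least*

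$$1-CT\big(\beta\log^4(1/\beta)\big)^{q/3},$$

*we have $\theta_t\in\Theta$ and $\|\omega_t\|\le C$ for all $t\le T$, and*

$$\mathcal E_T\le C\Big(\frac1{\alpha T}+\epsilon_*^2\Big). \tag{7}$$

*In particular, for fixed $c\le c_0$:*

*(i) If $q>6$ and $\beta=T^{-1/2}$, then $\mathcal E_T=O(T^{-1/2})+O(\epsilon_*^2)$ with probability $1-\tilde O(T^{1-q/6})$.*

*(ii) If $3<q\le6$ and $\beta=T^{-3/q}\log^{-5}T$, then $\mathcal E_T=O(T^{-(1-3/q)}\log^5T)+O(\epsilon_*^2)$ with probability $1-O(1/\log T)$.*

Up to the approximation term, accuracy $\varepsilon$ therefore takes $O(\varepsilon^{-2})$ transitions in case (i) and $\tilde O(\varepsilon^{-q/(q-3)})$ in case (ii). In the bounded setting, the theorem controls the same errors as Theorem 5.1 of Chen & Zhao (2025).

**Corollary 5.2.** *In the bounded setting, fix $k\ge1$ and a sufficiently small $c>0$, and let $\beta=T^{-1/2}$. With probability $1-O(T^{-k})$,*

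$$\frac1T\sum_{t=0}^{T-1}\big(\|\nabla J(\theta_t)\|^2+\|\omega_t-\omega^\mu(\theta_t)\|^2\big)=O(T^{-1/2})+O(\epsilon_{\rm app}^2).$$

*If the critic is projected onto a ball of sufficiently large constant radius, the same bound holds in expectation.*

Each update is a product of two quantities of size $G$, so four moments already give it finite variance under a fixed policy. One might expect four moments to give the full rate. They do not.

**Theorem 5.3.** *Fix $q>3$ and $\gamma\in(0,1)$. There is a problem with $J(\theta)=-H(1+\theta^2)$, $\theta\in\mathbb R$, and $\epsilon_*=0$ that satisfies Assumptions 4.1–4.3 on every superlevel set and has the following property. Start Algorithm 1 at $(\theta_0,\omega_0)=(1,0)$, fix $c\in(0,1]$, and let $\mathcal E_T^{\rm a}=\frac1T\sum_{t<T}|J'(\theta_t)|^2$. There is $\kappa>0$ such that, for all large $T$:*

*(a) For every $\beta\in[1/T,1]$,*

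$$\mathbb P(\mathcal E^{\rm a}_T\ge T)\ge1-\exp\big(-\kappa T\beta^{q/3}(\log T)^{-2-q/3}\big).$$

*(b) For every $\beta\in(0,1]$,*

$$\mathbb P\big(\mathcal E^{\rm a}_T\ge\kappa T^{-(1-3/q)}\log^{-4}T\big)\ge\tfrac12 .$$

For $q<6$, part (a) shows that the usual stepsize $T^{-1/2}$ makes the error diverge with probability tending to one. For $q>6$, it matches the failure probability in Theorem 5.1(i) up to logarithms. Its proof does not depend on the critic's values, so it also applies to a projected or exact critic, and to the two-chain algorithm of Chen & Zhao (2025).

Part (b) matches the rate in Theorem 5.1(ii) up to logarithms. Letting $q\downarrow3$ shows that no polynomial rate holds over the whole class of problems with three moments.

To isolate the cause of the threshold, consider the *held-policy variant* of Algorithm 1. It still updates $\theta_t$ and $\omega_t$ at every step. However, it draws actions and evaluates scores at the value that the actor parameter had when the current episode began.

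**Theorem 5.4.** *Under Assumptions 4.1–4.3 with $q>4$, the conclusions of Theorem 5.1 hold for the held-policy variant for $T\ge T_0$, $c\le c_0$ and every $\beta\le T^{-1/2}$, with probability at least $1-CT(\beta\log^4(1/\beta))^{q/2}$. For $3<q<4$ and $\beta=T^{-1/2}$, the variant leaves $\Theta$ with probability tending to one on the problem of Theorem 5.3.*

### 5.1. Proof Sketch

We analyze the algorithm one episode at a time. Under a fixed policy, the updates of an episode sum to an unbiased estimate of the mean update. All Markovian bias therefore comes from parameter changes within the episode.

Suppose that $G$ and $W$ stay below a level $M$. An update moves $\theta$ by about $\beta M^2$, and the next score has size up to $M$. The log-likelihood of the next action thus changes by about $\beta M^3$. When this is of order one, a Grönwall argument transfers the $q$-th moment, truncated at $M$, from the fixed policy to the actual trajectory. So an episode exceeds $M\approx\beta^{-1/3}$ with probability about $\beta^{q/3}$ at most. For $\beta=T^{-1/2}$, this is much smaller than $1/T$ exactly when $q>6$.

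**Step 1: Critic error.** The remaining episodes contract the critic error, up to a term $c^2\|\nabla J\|^2$ caused by the moving target (Theorem D.1).

**Step 2: Actor error.** The same episodes increase the return, up to the squared critic and approximation errors (Theorem D.2). Both steps also control conditional second moments, which yields pathwise bounds with high probability.

**Step 3: Lyapunov analysis.** We combine the two bounds through $-J+\frac w2\|\Delta\|^2$, with $w$ proportional to $c$. A last-exit argument keeps the iterates in the region where the assumptions hold, and telescoping gives (7).

The lower bound turns the estimate $\beta M^3$ into a construction. A rare state causes a large update, and the environment detects the resulting change by comparing two consecutive actions. It then pays a reward of a size that fixed policies almost never encounter.

## 6. Conclusion

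Single-timescale actor-critic converges without bounded data, ergodicity or projection. It retains the rate $T^{-1/2}$ above six fixed-policy moments, and its worst-case exponent is exactly $1-3/q$ between three and six.

Like Chen & Zhao (2025), we need resets and a sufficiently small stepsize ratio. We have not optimized the constants. Our lower bounds concern the stated algorithms with constant stepsizes, and do not exclude better guarantees for clipped or variance-reduced methods.

## References

- Agrawal, S., Maguluri, S. T., and Zubeldia, M. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.
- Chandak, S., Yadav, A., Ozgur, A., and Bambos, N. Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis. arXiv:2603.19648, 2026.
- Chen, T., Sun, Y., and Yin, W. Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. *NeurIPS*, 2021.
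- Chen, X., Duan, J., and Zhao, L. Global optimality of single-timescale actor-critic under continuous state-action space: A study on linear quadratic regulator. *IJCAI*, 2024.
- Chen, X., Zhang, F., Yan, K., and Zhao, L. Finite-time analysis of actor-critic methods with deep neural network approximation. *ICLR*, 2026.
- Chen, X. and Zhao, L. Finite-time analysis of single-timescale actor-critic. *NeurIPS*, 2023.
- Chen, X. and Zhao, L. On the convergence of continuous single-timescale actor-critic. *ICML*, 2025.
- Comte, C., Jonckheere, M., Sanders, J., and Senen-Cerda, A. Score-aware policy-gradient and performance guarantees using local Lyapunov stability. *JMLR*, 26(132), 2025.
- Dong, Y., Wang, G., and Cui, S. Finite-time analysis of importance-corrected momentum actor-critic over a Markovian trajectory. arXiv:2610.33477, 2026.
- Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.
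- Glynn, P. W. Likelihood ratio gradient estimation for stochastic systems. *Communications of the ACM*, 33, 1990.
- Hallak, A., Tamar, A., Munos, R., and Mannor, S. Generalized emphatic temporal difference learning: Bias-variance analysis. *AAAI*, 2016.
- Hamza, I. and Chen, Z. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.
- Haque, S. U. and Maguluri, S. T. Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. arXiv:2410.21704, 2024.
- Konda, V. R. and Tsitsiklis, J. N. On actor-critic algorithms. *SIAM J. Control Optim.*, 42, 2003.
- Kumar, N., Dahan, T., Cohen, L., Barua, A., Ramponi, G., Levy, K. Y., and Mannor, S. Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505, 2026.
- Malik, D., Pananjady, A., Bhatia, K., Khamaru, K., Bartlett, P. L., and Wainwright, M. J. Derivative-free methods for policy optimization: Guarantees for linear quadratic systems. *JMLR*, 21, 2020.
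- Marbach, P. and Tsitsiklis, J. N. Simulation-based optimization of Markov reward processes. *IEEE Trans. Autom. Control*, 46, 2001.
- Olshevsky, A. and Gharesifard, B. A small gain analysis of single timescale actor critic. *SIAM J. Control Optim.*, 61, 2023.
- Roberts, G. O. and Rosenthal, J. S. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 44, 2007.
- Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.
- Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control*, 42, 1997.
- Wang, Y., Wang, Y., Zhou, Y., and Zou, S. Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation. arXiv:2406.01762, 2024.
- Wu, Y., Zhang, W., Xu, P., and Gu, Q. A finite-time analysis of two time-scale actor-critic methods. *NeurIPS*, 2020.
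- Xu, T., Wang, Z., and Liang, Y. Improving sample complexity bounds for (natural) actor-critic algorithms. *NeurIPS*, 2020.

# Supplementary Material

## A. Notation

Throughout, $q>3$ and $c\le1$. The letter $C$ denotes a constant depending only on $q,K,\rho,\lambda,\gamma,\|\omega_0\|$, whose value may change between occurrences. "Small" means below a threshold depending only on these quantities and $\Gamma$. The lemmas assume that $\beta$ is small, which $T\ge T_0$ ensures in the upper bounds.

Let $\chi=1$ if $q>4$, and $\chi=(q-3)/2$ otherwise. Then $0<\chi\le1$ and $3+\chi<q$. The stepsize conditions of Theorems 5.1 and 5.4 imply

$$T\beta^{1+\chi}\le1. \tag{8}$$

For $q\le4$, this uses $1+\chi=(q-1)/2\ge q/3$.

Put $\ell=\lceil\log^2(1/\beta)\rceil$ and $\zeta=\ell^{3/4}$. Let

$$M=(\beta\ell^2)^{-1/3}\ \text{ for Algorithm 1},\qquad M=(\beta\ell^2)^{-1/2}\ \text{ for the held-policy variant}.$$

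In both cases,

$$1\le(\beta\ell^2)^{-1/3}\le M\le\beta^{-1/2},\qquad \beta\ell M^2\le1/\ell,\qquad\gamma^\ell\le\beta^q\le M^{-q}. \tag{9}$$

Write $F=(h,f)$, and let $(\bar h,\bar f)(x)=H\,\mathbb E_{\nu_\theta}F(O,x)$. For $\theta\in\Theta$, with its functions $G$ and $W$, define on an episode

$$G_k=G(O_k),\qquad Z=\max_{k<N}\max\{G_k,W(s_k)\},\qquad Y=\min\{Z,M\}.$$

By Proposition 3.1(a), $\mathbb E_\vartheta Z^q\le2HK^q$ for $\vartheta\in U_\theta$. Since $N$ is geometric and $3+\chi<q$, Hölder's inequality gives

$$\mathbb E_\vartheta[N^3Z^{3+\chi}]\le C\qquad(\vartheta\in U_\theta). \tag{10}$$

Proposition 3.1(c) and Assumption 4.2 give $z^\top A_\vartheta z\ge\frac\lambda2\|z\|^2$. Hence $\|A_\vartheta^{-1}\|\le2/\lambda$ and $\|\omega^*(\vartheta)\|\le2HK^2/\lambda$. Define

$$R=1+\|\omega_0\|+2HK^2/\lambda,\qquad\mathcal X=\{(\theta,\omega):\theta\in\Theta,\ \|\omega-\omega^*(\theta)\|\le2R\}.$$

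Then $\|\Delta_0\|\le R$.

## B. Preliminary Lemmas

Lemma B.1 is the likelihood-ratio identity (Glynn, 1990) in integrated form. Lemma B.4 is the exponential supermartingale bound behind the inequality of Freedman (1975).

**Lemma B.1.** *Let $p_u$, $u\in[0,1]$, be positive probability densities that are continuously differentiable in $u$, and let $\Psi_u=\partial_u\log p_u$. If $\mathbb E_{p_0}|\Phi|<\infty$ and $\sup_u\mathbb E_{p_u}|\Phi\Psi_u|<\infty$, then*

$$\mathbb E_{p_v}\Phi-\mathbb E_{p_0}\Phi=\int_0^v\mathbb E_{p_u}[\Phi\Psi_u]\,du\qquad(0\le v\le1).$$

**Lemma B.2.** *For $\theta\in\Theta$, the maps $J$ and $\omega^*$ are differentiable on $U_\theta$. They and their derivatives are bounded there by $C$, and the derivatives are $\chi$-Hölder with constant $C$.*

**Lemma B.3.** *We have $\epsilon_*\le2HK$. For $\theta\in\Theta$, identity (2) holds and $\|\phi^\top\omega^*(\theta)-V_\theta\|_\theta\le4H\epsilon_*$. For every $\omega$, with $x=(\theta,\omega)$ and $\Delta=\omega-\omega^*(\theta)$,*

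$$\Delta^\top\bar f(x)\le-\tfrac\lambda2\|\Delta\|^2,\qquad\|\bar h(x)-\nabla J(\theta)\|\le C(\|\Delta\|+\epsilon_*).$$

**Lemma B.4.** *Let $X_n$ be $\mathcal F_{n+1}$-measurable with $\zeta|X_n|\le1$. Suppose that $\mathbb E[X_n+\zeta X_n^2\,|\,\mathcal F_n]\le B_n$, where $B_n$ is $\mathcal F_n$-measurable. For $\tau>0$, with probability at least $1-Te^{-\zeta\tau}$,*

$$\sum_{i=m}^{n-1}X_i\le\sum_{i=m}^{n-1}B_i+\tau\qquad\text{for all }0\le m<n\le T.$$

## C. Markovian Noise

Consider one episode of the algorithm, started from $x=(\theta,\omega)\in\mathcal X$. Probabilities here are conditional on earlier episodes, and $x_k$ denotes the parameter after $k$ steps of this episode. Call the episode *good* if the event $\mathcal G=\{N\le\ell,\ Z\le M\}$ occurs.

Let $F_k$ be the update direction at step $k$. It is $F(O_k,x_k)$ for Algorithm 1 and $F(O_k,(\theta,\omega_k))$ for the held-policy variant. Define

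$$(\hat h,\hat f)=\mathbf 1_{\mathcal G}\sum_{k<N}F_k,\qquad S=\mathbf 1_{\mathcal G}\sum_{k<N}\|F_k\|.$$

A good episode ends at $(\theta+\alpha\hat h,\ \omega+\beta\hat f)$, and its parameter path has length at most $\beta S$.

For $\|x'-x\|<\rho$, Assumption 4.1(a) gives

$$\|F(O,x')\|\le CG^2,\qquad\|F(O,x')-F(O,x)\|\le CG^3\|x'-x\|. \tag{11}$$

By induction and (9), if $k\le\min\{N,\ell\}$ and $G_i\le M$ for all $i<k$, then

$$\|x_k-x\|\le C\beta\sum_{i<k}G_i^2\le C\beta\ell M^2\le C/\ell<\rho. \tag{12}$$

**Auxiliary laws.** Through the update rule, regard $\theta_k$ as a deterministic function of $O_0,\dots,O_{k-1}$. Put

$$I_k=\mathbf 1\Big\{k<\min\{N,\ell\},\ \max_{i<k}G_i\le M,\ \max_{i\le k}W(s_i)\le M\Big\}.$$

Let $d_k=I_k(\theta_k-\theta)$ for Algorithm 1, and $d_k=0$ for the held-policy variant. Both $I_k$ and $d_k$ are determined before $a_k$ is drawn.

For $u\in[0,1]$, let $\mathbb Q_u$ be the law of an episode in which $a_k\sim\pi_{\theta+ud_k}(\cdot|s_k)$, and write $\mathbb E^u$ for its expectation. By (12), $\theta+ud_k\in U_\theta$. The law $\mathbb Q_0$ is that of the fixed policy $\pi_\theta$.

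On $\mathcal G$ we have $I_k=1$ for all $k<N$, so $\mathbb Q_1$ and the true law have the same density there. They therefore agree on subsets of $\mathcal G$ and give $\mathcal G^c$ the same probability. Under every $\mathbb Q_u$, the length $N$ has the same geometric law.

**Lemma C.1** (Moment transfer). *For all $u\in[0,1]$, we have $\mathbb E^uY^q\le C$ and $\mathbb E^u[N^3Y^{3+\chi}]\le C$.*

**Lemma C.2.** *Under the true law of the episode:*

*(a) $\mathbb P(\mathcal G^c)\le CM^{-q}$;*

*(b) $\beta S\le C/\ell$ and $\mathbb E[N(1+S)^{1+\chi}]\le C$;*

*(c) $\|\mathbb E(\hat h,\hat f)-(\bar h,\bar f)(x)\|\le C\beta^{\chi/2}$.*

## D. Proof of Main Theorem

We prove Theorem 5.1 and the upper bound of Theorem 5.4 together. Sections D.1 and D.2 concern one episode started from $x\in\mathcal X$, with $g=\nabla J(\theta)$ and $\Delta=\omega-\omega^*(\theta)$. We repeatedly use $\beta S\le\zeta\beta S\le1$, which follows from Lemma C.2(b).

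### D.1. An implicit bound for critic error

**Theorem D.1.** *Let $X^{\rm c}=\frac12\|\omega+\beta\hat f-\omega^*(\theta+\alpha\hat h)\|^2-\frac12\|\Delta\|^2$. For small $c$ and $\beta$, we have $\zeta|X^{\rm c}|\le1$ and*

$$\mathbb E[X^{\rm c}+\zeta(X^{\rm c})^2]\le\beta\Big[-\frac\lambda4\|\Delta\|^2+C\big(c^2\|g\|^2+c^2\epsilon_*^2+\beta^\chi\big)\Big]. \tag{13}$$

*Proof.* Let $\nabla\omega^*$ be the Jacobian of $\omega^*$ at $\theta$. By Lemma B.2, $\|\Delta\|\le2R$ and $\beta S\le1$,

$$X^{\rm c}=\beta\Delta^\top(\hat f-c\,\nabla\omega^*\hat h)+\mathcal R,\qquad|\mathcal R|\le C(\beta S)^{1+\chi}.$$

In particular $|X^{\rm c}|\le C/\ell\le1/\zeta$. Lemmas B.3 and C.2 give

$$\mathbb EX^{\rm c}\le\beta\Big[-\frac\lambda2\|\Delta\|^2+Cc\|\Delta\|^2+C\|\Delta\|\big(c\|g\|+c\epsilon_*+\beta^{\chi/2}\big)+C\beta^\chi\Big].$$

Since $(\beta S)^2\le(\beta S)^{1+\chi}$ and $\zeta(\beta S)^{1+\chi}\le1$, we also have

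$$\zeta\,\mathbb E(X^{\rm c})^2\le C\zeta\|\Delta\|^2\,\mathbb E(\beta S)^2+C\zeta\,\mathbb E(\beta S)^{2+2\chi}\le C\beta^{1+\chi}(\zeta\|\Delta\|^2+1).$$

Young's inequality bounds the cross term in the first estimate by $\frac\lambda8\|\Delta\|^2+C(c^2\|g\|^2+c^2\epsilon_*^2+\beta^\chi)$. For small $c$ and $\beta$, $Cc+C\zeta\beta^\chi\le\lambda/8$. Adding the two estimates proves (13). ∎

### D.2. An implicit bound for actor error

**Theorem D.2.** *Let $X^{\rm a}=J(\theta)-J(\theta+\alpha\hat h)$. For small $\beta$, we have $\zeta|X^{\rm a}|\le1$ and*

$$\mathbb E[X^{\rm a}+\zeta(X^{\rm a})^2]\le\alpha\Big[-\frac12\|g\|^2+C\big(\|\Delta\|^2+\epsilon_*^2+\beta^\chi\big)\Big]. \tag{14}$$

*Proof.* By Lemma B.2, $X^{\rm a}=-\alpha g^\top\hat h+\mathcal R$ with $|\mathcal R|\le C(\alpha S)^{1+\chi}$. Hence $|X^{\rm a}|\le C/\ell\le1/\zeta$. As above, and since $\alpha\le\beta$,

$$\mathbb EX^{\rm a}\le\alpha\big[-\|g\|^2+C\|g\|(\|\Delta\|+\epsilon_*+\beta^{\chi/2})+C\beta^\chi\big],$$

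$$\zeta\,\mathbb E(X^{\rm a})^2\le C\alpha\beta^\chi(\zeta\|g\|^2+1).$$

The cross term is at most $\frac14\|g\|^2+C(\|\Delta\|^2+\epsilon_*^2+\beta^\chi)$, and $C\zeta\beta^\chi\le\frac14$ for small $\beta$. ∎

### D.3. Lyapunov analysis

**The error within an episode.** Let $D(x)=\|\nabla J(\theta)\|^2+\|\omega-\omega^*(\theta)\|^2$ and $X^{\rm s}=\beta\mathbf 1_{\mathcal G}\sum_{k<N}D(x_k)$. By Lemma B.2, $D$ is bounded and $\chi$-Hölder within distance $\rho$ of $x\in\mathcal X$. Thus $0\le\zeta X^{\rm s}\le C\zeta\beta\ell\le1$, and Lemma C.2(b) gives

$$\mathbb E[X^{\rm s}+\zeta(X^{\rm s})^2]\le2\beta\,\mathbb E\big[N\big(D(x)+C(\beta S)^\chi\big)\big]\le C\beta\big(D(x)+\beta^\chi\big). \tag{15}$$

**The high-probability event.** Continue the algorithm indefinitely. Let $x_{(n)}$ be the parameter at the start of episode $n$, and let $\mathcal F_n$ be generated by episodes $0,\dots,n-1$. The initial state of episode $n$ has law $\eta$ and is independent of $\mathcal F_n$.

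Let $\sigma=\inf\{n:x_{(n)}\notin\mathcal X\}$. For $n<\sigma$, define $X^{\rm c}_n,X^{\rm a}_n,X^{\rm s}_n$ from episode $n$, and use the right sides of (13), (14) and (15) as their bounds $B_n$. For $n\ge\sigma$, set the variables and their bounds to zero.

Let $E$ be the event that every episode $n<\min\{\sigma,T\}$ is good and that the conclusion of Lemma B.4 holds for all three sequences, with $\tau=\Gamma/8$. Since $\zeta\ge\log^{3/2}(1/\beta)$, we have $e^{-\zeta\tau}\le\beta^q$ for small $\beta$. Lemma C.2(a) and (9) then give

$$\mathbb P(E^c)\le CTM^{-q}+3Te^{-\zeta\tau}\le CTM^{-q}.$$

For the two choices of $M$, these are the failure probabilities in Theorems 5.1 and 5.4. From now on we work on $E$.

**Pathwise inequalities.** Let $J_n$, $g_n$ and $e_n$ be the return, the gradient norm and the norm of the critic error at $x_{(n)}$. They are defined for $n\le\min\{\sigma,T\}$, because a good episode moves the parameter by less than $\rho$. Let $C_1\ge1$ bound the constants in (13) and (14). For $m<n\le\min\{\sigma,T\}$,

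$$\begin{aligned}\tfrac12(e_n^2-e_m^2)&\le\beta\sum_{i=m}^{n-1}\Big[-\frac\lambda4e_i^2+C_1(c^2g_i^2+c^2\epsilon_*^2+\beta^\chi)\Big]+\tau,\\ J_m-J_n&\le\alpha\sum_{i=m}^{n-1}\Big[-\frac12g_i^2+C_1(e_i^2+\epsilon_*^2+\beta^\chi)\Big]+\tau.\end{aligned} \tag{16}$$

Put

$$w=\frac{8C_1c}{\lambda},\qquad C_2=C_1+\frac{8C_1^2}{\lambda},\qquad C_0=2\sqrt{C_2}. \tag{17}$$

For small $c$, we have $w\le1$ and $8C_1^2c^2/\lambda\le\frac14$. Adding $w$ times the first line of (16) to the second gives

$$J_m-J_n+\frac w2(e_n^2-e_m^2)\le\alpha\sum_{i=m}^{n-1}\Big[-\frac14g_i^2-e_i^2+C_2(\epsilon_*^2+\beta^\chi)\Big]+\frac\Gamma4. \tag{18}$$

**The iterates stay in $\mathcal X$.** Fix $n\le\min\{\sigma,T\}$.

Suppose that $e_n>R$, and let $m<n$ be the last index with $e_m\le R$. For $m<i<n$ we have $e_i\ge1$, while $g_i$ and $\epsilon_*$ are at most $C$. For small $c$ and $\beta$, the corresponding summands in the first line of (16) are negative. Hence $e_n^2\le R^2+C\beta+2\tau\le4R^2$. So $e_n\le2R$ in every case.

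Suppose that $J_n<j+\Gamma$, and let $m<n$ be the last index with $J_m\ge j+\Gamma$. For $m<i<n$ we have $j\le J_i<j+\Gamma$, so Assumption 4.3 gives $\frac14g_i^2\ge C_2\epsilon_*^2$. By (18) and (8), for small $c$,

$$J_m-J_n\le2wR^2+C_2\alpha\epsilon_*^2+C_2c\,T\beta^{1+\chi}+\frac\Gamma4\le Cc+\frac\Gamma4\le\frac\Gamma2 .$$

So $J_n\ge j+\Gamma/2$ in every case.

Taking $n=\min\{\sigma,T\}$ shows that $\sigma>T$. The first $T$ episodes are therefore good, and they contain at least $T$ steps. By (12) and Lemma B.2, $J(\theta_t)\ge j+\Gamma/2-C/\ell\ge j$ and $\|\omega_t\|\le C$ for all $t\le T$.

**The rate.** Apply (18) with $m=0$ and $n=T$. Since $|J|\le HK$ on $\Theta$ and $e_0\le R$,

$$\sum_{n<T}D(x_{(n)})\le\frac C\alpha+CT(\epsilon_*^2+\beta^\chi).$$

The inequality for $X^{\rm s}$ on $E$ gives

$$\beta T\mathcal E_T\le\sum_{n<T}X^{\rm s}_n\le C\beta\sum_{n<T}\big(D(x_{(n)})+\beta^\chi\big)+\tau.$$

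Together these yield $\mathcal E_T\le C(1/(\alpha T)+\beta^\chi+\epsilon_*^2)$. By (8), $\beta^\chi\le1/(\alpha T)$, which proves (7). Cases (i) and (ii) follow by substitution. ∎

### D.4. Proof of Corollary 5.2

By Proposition 4.4(a), Theorem 5.1(i) applies with any $q>6(k+1)$. Assumption 4.2 and Lemma B.3 give

$$\sqrt\lambda\,\|\omega^*(\theta)-\omega^\mu(\theta)\|\le\|\phi^\top(\omega^*(\theta)-\omega^\mu(\theta))\|_\theta\le4H\epsilon_*+\epsilon_{\rm app}\le5H\epsilon_{\rm app}.$$

This proves the high-probability claim.

Now take a projection radius at least as large as the bound on $\|\omega_t\|$ in Theorem 5.1. Drive the projected and unprojected runs with the same randomness. They coincide on the event of that theorem. On its complement, which has probability $O(1/T)$, the errors of the projected run are bounded by a constant. Taking expectations completes the proof. ∎

## E. Proof of Propositions

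**Proof of Proposition 3.1.** Step $k$ of an episode occurs with probability $\gamma^k$, and its state then has law $\eta P_\theta^k$. Summing over $k$ gives (a). By (1), $\gamma\nu_\theta P_\theta=\nu_\theta-(1-\gamma)\eta\le\nu_\theta$, which gives (b). By Cauchy–Schwarz and (b),

$$\gamma\,|\mathbb E_{\nu_\theta}[v_1(s)v_2(s')]|\le\sqrt\gamma\,\|v_1\|_\theta\|v_2\|_\theta.$$

Part (c) follows because $H(1-\sqrt\gamma)\ge\frac12$ and $1+\sqrt\gamma\le2$. ∎

**Proof of Proposition 4.4.** (a) Assumption 4.1 holds with $G=W=K=\max\{1,\bar r,B,\sqrt{L_l}\}$.

For a unit vector $z$, stationarity and Cauchy–Schwarz give $\lambda_0\le z^\top A_\theta^\mu z\le2\mathbb E_{\mu_\theta}(z^\top\phi)^2$. Choose $k_0$ with $m_0\rho_0^{k_0}\le\lambda_0/4$. Since $0\le(z^\top\phi)^2\le1$, its mean under $\eta P_\theta^k$ is at least $\lambda_0/4$ for $k\ge k_0$. By (1), Assumption 4.2 holds with $\lambda=\gamma^{k_0}\lambda_0/4$. Both assumptions hold globally, so Assumption 4.3 is automatic.

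(b) The score and its Lipschitz constant are at most a constant times $1+\|a\|$. So parts (a) and (b) of Assumption 4.1 hold with $G$ a large multiple of $1+\|s\|^2+\|a\|^2+\|s'\|^2$, and $W$ a large multiple of $1+\|s\|^2$.

Minkowski's inequality gives $\|s_{t+1}\|_{L^{2q}}\le L_0\|s_t\|_{L^{2q}}+O(1)$, uniformly in the policy parameter. Hence $\|s_t\|_{L^{2q}}=O((1+t)\max\{1,L_0\}^t)$. The series $\sum_t\gamma^t\mathbb E\|s_t\|^{2q}$ is therefore uniformly bounded, which gives part (c) of the assumption. ∎

## F. Proof of Preliminary Lemmas

**Proof of Lemma B.1.** Multiply $p_v-p_0=\int_0^vp_u\Psi_u\,du$ by $\Phi$, integrate, and apply Fubini's theorem. ∎

**Proof of Lemma B.2.** Let $\Phi$ be a function of the episode with $|\Phi|\le2NZ^2$. The episode score $\Psi_\vartheta=\sum_{k<N}\psi_\vartheta(s_k,a_k)$ has norm at most $NZ$ and is $NZ^2$-Lipschitz in $\vartheta\in U_\theta$. Put $\Lambda(\vartheta)=\mathbb E_\vartheta[\Phi\Psi_\vartheta]$. By (10), both $\mathbb E_\vartheta\Phi$ and $\Lambda(\vartheta)$ are bounded by $C$.

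Take $\vartheta\ne\vartheta'$ in $U_\theta$. Let $b=\|\vartheta'-\vartheta\|$, $\vartheta_u=\vartheta+u(\vartheta'-\vartheta)$ and $\Phi_b=\Phi\mathbf 1\{Z\le1/b\}$. At either endpoint, $\Phi-\Phi_b$ contributes at most

$$2\mathbb E[N^2Z^3\mathbf 1\{Z>1/b\}]\le Cb^\chi$$

to $\Lambda$. By Lemma B.1, the difference of the contributions of $\Phi_b$ is

$$\mathbb E_{\vartheta'}[\Phi_b(\Psi_{\vartheta'}-\Psi_\vartheta)]+\int_0^1\mathbb E_{\vartheta_u}\big[\Phi_b\Psi_\vartheta\Psi_{\vartheta_u}^\top(\vartheta'-\vartheta)\big]\,du .$$

Its norm is at most

$$4b\sup_u\mathbb E_{\vartheta_u}[N^3Z^4\mathbf 1\{Z\le1/b\}]\le4b^\chi\sup_u\mathbb E_{\vartheta_u}[N^3Z^{3+\chi}]\le Cb^\chi.$$

Thus $\Lambda$ is $\chi$-Hölder. Lemma B.1 also gives $\mathbb E_{\vartheta'}\Phi-\mathbb E_\vartheta\Phi=\int_0^1\Lambda(\vartheta_u)^\top(\vartheta'-\vartheta)\,du$. By continuity, $\Lambda$ is the gradient of $\vartheta\mapsto\mathbb E_\vartheta\Phi$.

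By Proposition 3.1(a), this applies to $J$, and to $y^\top A_\vartheta z$ and $y^\top b_\vartheta$ for all unit vectors $y,z$. The derivative of $\omega^*$ in a unit direction $e$ is $A_\vartheta^{-1}(\partial_eb_\vartheta-(\partial_eA_\vartheta)\omega^*(\vartheta))$. Since $\|A_\vartheta^{-1}\|\le2/\lambda$, each factor is bounded and $\chi$-Hölder, and the claim follows. ∎

**Proof of Lemma B.3.** By Jensen's inequality and Proposition 3.1(b), $\gamma P_\theta$ has norm at most $\sqrt\gamma$ on $L^2(\nu_\theta)$. The function $s\mapsto\mathbb E[|r|\,|\,s]$ has norm at most $K$. So the series defining $V_\theta$ converges absolutely $\nu_\theta$-almost everywhere, and $\|V_\theta\|_\theta\le K/(1-\sqrt\gamma)\le2HK$. This bounds $\epsilon_*$.

Let $e=\phi^\top\omega^*(\theta)-V_\theta$. The Bellman equation and (4) give $\mathcal B_\theta(\phi^\top z,e)=0$ for every $z$. Therefore

$$\tfrac12\|e\|_\theta^2\le\mathcal B_\theta(e,e)=\mathcal B_\theta(\phi^\top z-V_\theta,e)\le2H\|\phi^\top z-V_\theta\|_\theta\|e\|_\theta.$$

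Minimizing over $z$ gives $\|e\|_\theta\le4H\epsilon_*$.

Apply the argument of Lemma B.2 to $\Phi=1$ and a single transition from $s$, using Assumption 4.1(b) for the moments. It gives $\mathbb E[\psi_\theta(s,a)\,|\,s]=0$. Applied to the total reward of an episode, the same argument gives

$$\nabla J(\theta)=\mathbb E_\theta\sum_{i,k<N}r(s_k,a_k)\psi_\theta(s_i,a_i),$$

with absolute convergence by (10). Terms with $k<i$ have mean zero. Summing over $k\ge i$, and then over $i$, gives $H\,\mathbb E_{\nu_\theta}[(r+\gamma V_\theta(s'))\psi_\theta]$. Subtracting the mean-zero term $V_\theta(s)\psi_\theta$ proves (2).

Finally, $\bar f(x)=-A_\theta\Delta$ gives the critic inequality. With $v=\phi^\top\omega-V_\theta$, identity (2), Cauchy–Schwarz and Proposition 3.1(b) give

$$\|\bar h(x)-\nabla J(\theta)\|=H\big\|\mathbb E_{\nu_\theta}[(\gamma v(s')-v(s))\psi_\theta]\big\|\le2HK\|v\|_\theta\le2HK(K\|\Delta\|+4H\epsilon_*).\qquad∎$$

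**Proof of Lemma B.4.** Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E[e^{\zeta X_n}\,|\,\mathcal F_n]\le e^{\zeta B_n}$. For each $m$, the process $\exp(\zeta\sum_{i=m}^{n-1}(X_i-B_i))$, $n\ge m$, is thus a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $e^{\zeta\tau}$ with probability at most $e^{-\zeta\tau}$. Take a union bound over $m<T$. ∎

## G. Proof of Markovian Noise

**Proof of Lemma C.1.** For the held-policy variant, $\mathbb Q_u=\mathbb Q_0$, and the bounds of Appendix A apply. Consider Algorithm 1.

The density of $\mathbb Q_u$ with respect to $\mathbb Q_0$ is $\prod_{k<N}\pi_{\theta+ud_k}(a_k|s_k)/\pi_\theta(a_k|s_k)$. Its logarithmic derivative in $u$ is

$$\Psi^u=\sum_{k<N}\psi_{\theta+ud_k}(s_k,a_k)^\top d_k .$$

By (12),

$$|\Psi^u|\le C\beta\ell M^2\sum_{k<\ell}I_kG_k. \tag{19}$$

Condition on the history before $a_k$. Assumption 4.1(b) gives $\mathbb E^u[I_kG_k^q]\le\mathbb E^u[I_kW(s_k)^q]$. When $I_k=1$, the value $W(s_k)$ is at most both $Z$ and $M$, so it is at most $Y$. Hence

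$$\mathbb E^u[I_kG_k^q]\le\mathbb E^uY^q\le M^q. \tag{20}$$

In particular $\sup_u\mathbb E^u|\Psi^u|<\infty$, so Lemma B.1 applies to every bounded function of the episode.

We have the pointwise bound $Y^qG_k\le MY^q+MG_k^q$. The first term suffices when $G_k\le M$, and otherwise $Y^qG_k\le M^qG_k\le MG_k^q$. With (20), this gives

$$\mathbb E^u[Y^qI_kG_k]\le2M\,\mathbb E^uY^q.$$

Let $y(u)=\mathbb E^uY^q$. By Lemma B.1, (19) and $\beta\ell^2M^3=1$,

$$y(v)\le y(0)+C\beta\ell^2M^3\int_0^vy(u)\,du=y(0)+C\int_0^vy(u)\,du.$$

Since $y(0)\le2HK^q$, Grönwall's inequality gives $y\le C$ on $[0,1]$. The second claim follows from Hölder's inequality, as in (10). ∎

**Proof of Lemma C.2.** (a) By Lemma C.1, Markov's inequality and (9),

$$\mathbb P(\mathcal G^c)=\mathbb Q_1(\mathcal G^c)\le\gamma^\ell+\mathbb Q_1(Y=M)\le CM^{-q}.$$

(b) On $\mathcal G$ we have $Z=Y$, so (11) and (12) give $S\le CNY^2\le C\ell M^2$. Off $\mathcal G$, $S=0$. The first claim follows from (9). Since $2+2\chi\le3+\chi$,

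$$\mathbb E[N(1+S)^{1+\chi}]\le\mathbb EN+C\,\mathbb E^1[N^3Y^{3+\chi}]\le C.$$

(c) Let $\Sigma=\sum_{k<N}F(O_k,x)$. Then $\|\Sigma\|\le CNZ^2$, and $\mathbb E^0\Sigma=(\bar h,\bar f)(x)$ by Proposition 3.1(a). The bias equals $\mathcal T_1+\mathcal T_2-\mathcal T_3$, where

$$\mathcal T_1=\mathbb E^1\Big[\mathbf 1_{\mathcal G}\sum_{k<N}(F_k-F(O_k,x))\Big],\qquad\mathcal T_2=\mathbb E^1[\mathbf 1_{\mathcal G}\Sigma]-\mathbb E^0[\mathbf 1_{\mathcal G}\Sigma],\qquad\mathcal T_3=\mathbb E^0[\mathbf 1_{\mathcal G^c}\Sigma].$$

On $\mathcal G$, (12) gives $\|x_k-x\|\le C\beta NY^2$, and hence $|\Psi^u|\le C\beta N^2Y^3$. Use (11) for $\mathcal T_1$ and Lemma B.1 for $\mathcal T_2$. Together with Lemma C.1 and $M\le\beta^{-1/2}$, this gives

$$\|\mathcal T_1\|+\|\mathcal T_2\|\le C\beta\sup_u\mathbb E^u[N^3Y^5]\le C\beta M^{2-\chi}\le C\beta^{\chi/2}.$$

For $\mathcal T_3$, treat the events $\{Z>M\}$ and $\{N>\ell\}$ separately. By (9), (10) and Hölder's inequality,

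$$\begin{aligned}\|\mathcal T_3\|&\le CM^{-1-\chi}\,\mathbb E^0[NZ^{3+\chi}]+C(\mathbb E^0Z^3)^{2/3}\big(\mathbb E[N^3\mathbf 1\{N>\ell\}]\big)^{1/3}\\&\le C(\beta\ell^2)^{(1+\chi)/3}+C\beta.\end{aligned}$$

Since $(1+\chi)/3>\chi/2$, this is at most $C\beta^{\chi/2}$. ∎

## H. Proof of Lower Bounds

Constants in this section may also depend on $c$ and the level $j$.

**The problem.** States have the form $(0,m)$, $(1,m,v)$ or $(2,y)$, with $m\ge1$ and $v,y\in\mathbb R$. The first coordinate is the *stage*. The initial state is $(0,m)$, where

$$\mathbb P(m\ge z)=z^{-q}(1+\log z)^{-2}\quad(z\ge1),\qquad\text{so that }\ \mathbb Em^q=1+q.$$

Each state has a gain $\mathsf g(s)$ and an amplitude $\mathsf b(s)$. At stages 0 and 1, $\mathsf g=\mathsf b=m$. At stage 2, $\mathsf g=0$ and $\mathsf b=e^{|y|/(2q)}$.

The policy draws

$$a=(a^{(1)},a^{(2)},a^{(3)})=(\theta+z,\ \mathsf g(s)\theta+\xi,\ \varsigma).$$

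Here $z$ is standard normal, $\xi$ has the logistic density $\frac14\operatorname{sech}^2(\xi/2)$, and $\varsigma$ is a uniform sign, all independent. The reward and the deterministic transitions are

$$r(s,a)=-(a^{(1)})^2+\mathsf b(s)a^{(3)},$$

$$(0,m)\to(1,m,a^{(2)}),\qquad(1,m,v)\to(2,a^{(2)}-v),\qquad(2,y)\to(2,0).$$

The only feature is $\phi\equiv1$.

**The assumptions.** The score is

$$\psi_\theta=(a^{(1)}-\theta)+\mathsf g\tanh\big((a^{(2)}-\mathsf g\theta)/2\big).$$

It is bounded by $|a^{(1)}|+|\theta|+\mathsf g$ and is $(1+\mathsf g^2/2)$-Lipschitz in $\theta$. Also $\mathsf b\ge\max\{1,\mathsf g\}$. On any bounded parameter set, Assumption 4.1(a) and (b) therefore hold with $G$ a large multiple of $(a^{(1)})^2+\mathsf b(s)$, and $W$ a large multiple of $\mathsf b(s)$.

Under a fixed policy, the first stage-2 state has $y=\xi_1-\xi_0$, whatever $m$ and $\theta$ are. Since $\mathbb Ee^{|\xi|/2}<\infty$,

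$$\mathbb E_{\nu_\theta}\mathsf b^q\le\mathbb Em^q+\mathbb Ee^{|\xi_1-\xi_0|/2}+1<\infty,$$

uniformly in $\theta$. This is Assumption 4.1(c).

The mean reward is $-(1+\theta^2)$ in every state. Hence $V_\theta\equiv J(\theta)=\omega^*(\theta)=-H(1+\theta^2)$. Superlevel sets are bounded, $\lambda=1$ and $\epsilon_*=0$, so all three assumptions hold.

**Proof of Theorem 5.3(a).** The TD error is

$$\delta=\mathsf b(s)\varsigma-(a^{(1)})^2-(1-\gamma)\omega.$$

Given the past and the current $z$ and $\xi$, at least one of the two signs $\varsigma$ gives $|\delta|\ge\mathsf b(s)$. This is true for every value of $\omega$.

Let $m_*=(14q\log T/\alpha)^{1/3}$. For $t=0,4,8,\dots$ with $t+4<T$, call the block starting at $t$ *successful* if all of the following occur:

1. A reset follows step $t$, the new gain satisfies $m\ge m_*$, and no reset follows steps $t+1$ or $t+2$.
2. At step $t+1$, we have $z\ge0$, $\xi\in[2,3]$ and $|\delta|\ge m$.
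3. At step $t+2$, we have $|\xi|\le1$.
4. At step $t+3$, we have $z\ge1$ and $|\delta|\ge\mathsf b(s_{t+3})$.

Since $c/T\le\alpha\le1$, we have $1\le m_*\le T$ for large $T$. Given the past, a block succeeds with probability at least a constant times $\mathbb P(m\ge m_*)$. This is at least a constant times $\beta^{q/3}(\log T)^{-2-q/3}$. There are $\lfloor(T-1)/4\rfloor$ blocks, so some block succeeds with the probability stated in (a).

In a successful block, the score at step $t+1$ is at least $m\tanh1\ge m/2$. Hence $|\theta_{t+2}-\theta_{t+1}|\ge\alpha m^2/2$. The state at step $t+3$ has

$$y=m(\theta_{t+2}-\theta_{t+1})+\xi_{t+2}-\xi_{t+1},\qquad|y|\ge\tfrac12\alpha m^3-4\ge6q\log T.$$

Thus $\mathsf b(s_{t+3})\ge T^3$, and $|\theta_{t+4}-\theta_{t+3}|\ge\alpha T^3\ge2T$ for large $T$. One of these two iterates has absolute value at least $T$. Since $J'(\theta)=-2H\theta$, we obtain $\mathcal E^{\rm a}_T\ge T$. ∎

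**Proof of Theorem 5.3(b).** Let $\beta_*=T^{-3/q}\log^4T$. If $\beta\ge\beta_*$, part (a) gives $\mathcal E^{\rm a}_T\ge T$ with probability at least $1-\exp(-\kappa(\log T)^{q-2})$, which tends to one.

Suppose that $\beta<\beta_*$. For large $T$, $\beta$ is small enough for Lemma C.2, which holds for every $c\le1$. Take $j=-5H$, so that $\Theta=[-2,2]$, and let $r_0=1/(4H)$. Within distance $r_0$ of $x_0$, we have $\theta\in[3/4,5/4]$ and

$$|\omega-\omega^*(\theta)|\le R+r_0+3Hr_0\le2R.$$

This ball is therefore contained in $\mathcal X$.

Let $\sigma'$ be the first episode that starts outside the ball, and let $n_*=\lfloor\kappa_1/\beta\rfloor$ for a constant $\kappa_1\in(0,1)$. Write $S_n$ for the variable $S$ of episode $n$. Lemma C.2(b) gives

$$\mathbb E\sum_{n<\min\{n_*,\sigma'\}}\beta S_n\le C\kappa_1.$$

For small $\kappa_1$, Markov's inequality shows that the sum exceeds $r_0$ with probability at most $1/4$. By Lemma C.2(a), one of these episodes fails to be good with probability at most $C\beta^{-1}(\beta\ell^2)^{q/3}$. Since $q>3$, this is also at most $1/4$ for large $T$.

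So with probability at least $1/2$, the parameter path over these episodes has length at most $r_0$. In that case $\sigma'>n_*$, and $|J'(\theta_t)|\ge1$ for all $t\le n_*$. Consequently, for large $T$,

$$\mathcal E^{\rm a}_T\ge\min\Big\{1,\frac{n_*+1}{T}\Big\}\ge\min\Big\{1,\frac{\kappa_1}{\beta_*T}\Big\}=\kappa_1T^{-(1-3/q)}\log^{-4}T.\qquad∎$$

**Proof of the lower bound in Theorem 5.4.** Let $3<q<4$ and $\beta=T^{-1/2}$. Use only conditions 1 and 2 of a successful block, now with $m_*=T^{1/q}/\log T$. Their conditional probability has the same lower bound under the held-policy variant, namely a constant times $\mathbb P(m\ge m_*)$. This is of order $T^{-1}(\log T)^{q-2}$, so some block succeeds with probability tending to one.

In that block, a single actor step has size at least $\frac c2T^{2/q-1/2}\log^{-2}T$. This tends to infinity, so it eventually exceeds the diameter of $\Theta$. ∎
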